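\documentclass[pra,onecolumn]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sq}{sq}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Leading-order two-way assisted conference key and GHZ capacities\\
of generic thermal bosonic broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum broadcast channel, assisted by local operations and classical
communication (LOCC), lets a sender and several receivers establish a conference
key or a Greenberger--Horne--Zeilinger (GHZ) state. In this work, we consider a
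signal of mean photon number at most $N$ that undergoes loss of transmissivity
$\tau$ and is then mixed in a passive interferometer with $r-1$ thermal modes of
photon numbers $N_j$, with each of the $r$ outputs going to a different receiver.
Set $N_*=\min\{\tau N,\tau/(1-\tau)\}$. We prove that, for almost every
interferometer, the LOCC-assisted conference key and GHZ capacities both equal
$\log_2(1+N_*)-\frac1r\sum_j\log_2(1+\min\{N_j,N_*\})$, up to an error
$O(\log\log N_*)$ whose constant depends only on the interferometer. This
determines the capacities to leading order for bright signals and low loss. In that
regime a thermal port, however hot, costs at most a fraction $1/r$ of the capacity.
The converse is a new single-letter entropic bound for general energy-constrained
broadcast channels. The achievability proof uses a lattice of coherent states and
relies on Diophantine properties of the interferometer. For a generic lossless
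beamsplitter whose noise is at least as bright as the signal, the capacities grow
as $\frac12\log_2N$, whereas the multipartite squashed entanglement bound grows at
least as $\frac23\log_2N$ and every cut-set bound at least as $\log_2N$.
\end{abstract}

\maketitle

\section{Introduction}

Many tasks envisioned for quantum networks involve a group of users who need a
common secret key or a common entangled state. The simplest optical network that
can serve such a group has one transmitter, whose light is divided among several
receivers. The largest rates at which it can supply a conference key or
Greenberger--Horne--Zeilinger (GHZ) states, when local operations and classical
communication (LOCC) are free, are the benchmarks for any protocol that runs on it.

For one receiver and a pure-loss channel, these benchmarks are now known. The
rate-loss trade-off was established in \cite{TGW14}, the unconstrained capacity was
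found in \cite{PLOB17}, and the energy-constrained capacity was found recently in
\cite{P26,FMLG26}. For several receivers, there are cut-set bounds, obtained by
merging the parties into two groups \cite{LP17,TSW17}, and there are bounds from
multipartite entanglement measures \cite{YHHHOS,AHS08,STW16,DBWH21}. In particular,
Davis, Shirokov, and Wilde \cite{DSW18} defined the energy-constrained
LOCC-assisted capacity region of a broadcast channel and bounded it by multipartite
squashed entanglement. In the other direction, state merging gives the
unconstrained region of sender-to-receiver rates for pure-loss broadcast channels
\cite{TSW17}, and general protocols for conference keys and GHZ states appear in
\cite{SW23}.

The situation changes in the presence of strong thermal noise. Consider the
standard thermal broadcast channel \cite{GSE07}, in which a beamsplitter mixes the
signal with a thermal mode and sends its two outputs to two receivers. Suppose that
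both inputs have a large mean photon number $N$. The channel to each receiver is
then entanglement breaking, and the sum of the state-merging rates is zero. Yet any
two parties who join their laboratories can share about $\log_2N$ ebits per use
with the third. These facts leave open whether three separated parties can do
anything that grows with~$N$.

In this paper, we answer this question for any number $r\geq2$ of receivers and
almost every passive interferometer. Let the signal have transmissivity $\tau$ and
photon budget $N$, let the other input ports have thermal photon numbers
$N_1,\ldots,N_{r-1}$, and define
\begin{equation}
N_*\equiv\min\Big\{\tau N,\frac{\tau}{1-\tau}\Big\},\qquad
C_*\equiv\log_2(1+N_*)-\frac1r\sum_{j=1}^{r-1}\log_2\big(1+\min\{N_j,N_*\}\big).
\label{eq:Cstar}
\end{equation}
We prove that the conference key and GHZ capacities never exceed $C_*+\log_2e$, and
that for almost every interferometer they are at least $C_*-O(\log\log N_*)$. The
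result is informative when $N_*$ is large, which requires a bright signal and low
loss. If $k$ ports are at least as bright as $N_*$ and the others are in the vacuum
state, then the capacities grow as $(1-k/r)\log_2N_*$. For $k=r-1$, every cut-set
bound is too large by a factor of at least $r$, and the squashed entanglement bounds
of \cite{STW16,DSW18} are too large by a factor of at least $2r/(r+1)$.

The converse applies to general broadcast channels. It is a quantum counterpart of
the partition bound of Csisz\'ar and Narayan \cite{CN04}, and it is proved by
following a combination of entropies through the protocol. Related entropic
monotones go back to \cite{LPSW05}, and the method of bounding the increase per
channel use goes back to \cite{BHLS03,TGW14}. The closest recent results concern
networks of shared states. Sun \cite{Sun26} determined the conference key capacity
of networks of GHZ states, and \cite{NKBT26} gave bounds for pair-entangled
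networks.

The protocol sends a superposition of coherent states on a lattice. Each receiver
measures its amplitude modulo its own image of that lattice, which says nothing
about the lattice point that was sent. If the couplings are sufficiently
irrational, then the $r$ outcomes together identify the thermal noise. The
classical ingredients are the common linear code of K\"orner and Marton
\cite{KM79}, integer-forcing source coding \cite{OE17}, and real interference
alignment \cite{EO09,MOMK14}. Modular measurements of bosonic noise originate in
\cite{GKP01,NGJ20}, and the arithmetic of the transmissivity plays a role in
environment-assisted communication with lattice states \cite{WJ25}. To our
knowledge, these ideas have not previously been used to determine an LOCC-assisted
capacity.

Section~\ref{s:background} fixes notation and defines the channels and capacities.
Section~\ref{s:converse} proves the general upper bound, and
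Section~\ref{s:thermalconverse} evaluates it for thermal broadcast channels.
Section~\ref{s:protocol} presents the lattice protocol. In Section~\ref{s:main} we
show that the two bounds meet for almost every interferometer, and we compare them
with prior bounds. Section~\ref{s:concl} lists what remains open.

\section{Background: Entropies, Protocols, and Channels}
\label{s:background}

\subsection{Entropy and Information}

All Hilbert spaces are separable, and $\log$ denotes the binary logarithm from now
on. We write $H$ for the quantum entropy and $I$ for the mutual information. A mode
with mean photon number at most $x$ has entropy at most
$g(x)\equiv(x+1)\log(x+1)-x\log x$, with equality for the thermal state, and
\begin{equation}
\log(1+x)\leq g(x)\leq\log(1+x)+\log e.\label{eq:g}
\end{equation}
If an ensemble $\{\rho_y\}$ has an average $\bar\rho$ of finite entropy, then its
Holevo quantity is
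\begin{equation}
H(\bar\rho)-\mathbb{E}\,H(\rho_y)=\mathbb{E}\,D(\rho_y\Vert\bar\rho).
\label{eq:holevo}
\end{equation}
It is non-negative and does not increase under a channel. We also use weak
monotonicity, $H(XA)+H(AZ)\geq H(X)+H(Z)$, and the following two known results.

The first is a consequence of the conditional entropy power inequality \cite{DT18}.
Let the mode $A$ be in a product state with $A'E$, where $A'$ is another mode, both
modes have finite energy, and $H(E)<\infty$. If $B$ is the mode
$\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat a'$ with $\eta\in(0,1]$, then
\begin{equation}
H(B|E)\geq H(A)+\log\eta.\label{eq:epi}
\end{equation}
The second is privacy amplification \cite{RK05}. Let $X$ be uniform on a finite set
$\mathcal{C}$ and correlated with a quantum system $L$ of dimension $d_L$. For every
positive integer $d$, there is a function $f:\mathcal{C}\to\{1,\ldots,d\}$ such that
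\begin{equation}
\big\Vert\rho_{f(X)L}-(I/d)\otimes\rho_L\big\Vert_1\leq\sqrt{d\,d_L/|\mathcal{C}|}.
\label{eq:pa}
\end{equation}

\subsection{LOCC-Assisted Protocols for a Broadcast Channel}

We use the setting of \cite{DSW18}. A broadcast channel
$\mathcal{N}_{A\to B_1\cdots B_r}$ connects Alice, who is party $0$, to the
receivers $1,\ldots,r$. The parties start in a pure product state and use the
channel $n$ times. Before, between, and after the uses, they perform finitely many
local instruments and announce the outcomes. Eve holds the transcript $Y$ and the
environments $E$ of all channel uses. For an energy observable $G$ and a budget $P$,
the channel input $\bar\rho$, averaged over uses and transcripts, must satisfy
$\Tr\{G\bar\rho\}\leq P$.

We work in the purified picture, in which each party retains its local environments
as shield systems. An instrument then has one Kraus operator for each outcome, and
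the state of all parties and $E$ is pure when conditioned on $Y$. Our converse allows
both countable and continuous outcomes. Our protocol needs only countably many
outcomes, as required in \cite{DSW18}.

For each group $S\subseteq\{0,\ldots,r\}$ with $|S|\geq2$, the parties aim for a GHZ
state $d^{-1/2}\sum_{s=1}^d|s\rangle^{\otimes|S|}$ with $d=d_S^E$, and for a uniform
common classical key with $d_S^K$ values. Let $\Psi_K$ be the tensor product of
these targets, where $K=K_0\cdots K_r$ and $K_i$ belongs to party $i$. A protocol has
error $\varepsilon$ if its final state, without the shields, satisfies
\begin{equation}
\tfrac12\Vert\omega_{KYE}-\Psi_K\otimes\sigma_{YE}\Vert_1\leq\varepsilon
\label{eq:criterion}
\end{equation}
for some state $\sigma_{YE}$. For vanishing error, this is equivalent to the
private-state criterion of \cite{DSW18}. A tuple $(R_S^E,R_S^K)_S$ is achievable if
there are protocols with $\frac1n\log d_S^{E}\to R_S^{E}$,
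$\frac1n\log d_S^{K}\to R_S^{K}$, and $\varepsilon\to0$ as $n\to\infty$.

We write $Q_S$ and $P_S$ for the suprema of the achievable values of $R_S^E$ and
$R_S^K$. For the group of all $r+1$ parties, these are the GHZ capacity $Q$ and the
conference key capacity $P_{\rm conf}$. Measuring a GHZ state gives a key, and a party
can leave a GHZ state by a Fourier-basis measurement. Therefore
\begin{equation}
Q\leq P_{\rm conf},\qquad Q\leq Q_S\quad\text{for all }S.\label{eq:order}
\end{equation}

\subsection{Thermal Bosonic Broadcast Channels}

\begin{definition}[Thermal Broadcast Channel]
\label{def:channel}
Let $r\geq2$, and let $U$ be an $r\times r$ unitary matrix with rows $i=1,\ldots,r$
and columns $j=0,\ldots,r-1$. The input mode passes through a pure-loss channel of
transmissivity $\tau\in(0,1]$ and becomes the mode $\hat a_0$. The modes
$\hat a_1,\ldots,\hat a_{r-1}$ are in independent thermal states with finite photon
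numbers $N_j\geq0$. Receiver $i$ obtains the mode $\hat b_i=\sum_jU_{ij}\hat a_j$. The
energy observable is the photon number, with budget $N>0$.
\end{definition}

Eve holds the lost light and the purifications of the thermal modes. A loss common
to all outputs is covered by this definition, because it can be moved to the inputs,
where it rescales $\tau$ and the $N_j$. In addition to \eqref{eq:Cstar}, we use the
notation
\begin{equation}
u_i\equiv U_{i0},\qquad\eta_i\equiv|u_i|^2,\qquad\eta_{\min}\equiv\min_i\eta_i,\qquad
\widetilde N_j\equiv\min\{N_j,N_*\},\qquad N_0\equiv\widetilde N_0\equiv0.
\end{equation}
The interferometer is covariant: a displacement $D(\alpha)$ of the mode $\hat a_j$ is
equivalent to the local displacements $\bigotimes_iD(U_{ij}\alpha)$ of the outputs.

\section{An Entropic Upper Bound on the LOCC-Assisted Capacity Region of a Quantum
Broadcast Channel}
\label{s:converse}

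In this section the broadcast channel is arbitrary. Fix a set
$\mathcal{T}\subseteq\{0,\ldots,r\}$ of parties. Let $W_i$ denote everything in the
laboratory of party $i$. For a pure state $\psi_{W_0\cdots W_rE}$ in which every
$H(W_i)$ is finite, define
\begin{equation}
M_{\mathcal{T}}(\psi)\equiv\sum_{i=0}^rH(W_i)_\psi-H(W_{\mathcal{T}})_\psi ,
\end{equation}
where $W_{\mathcal{T}}$ collects the laboratories in $\mathcal{T}$. For a channel input
$\rho_A$, let $M_{\mathcal{T}}(\mathcal{N},\rho)$ be the value of this quantity when
Alice holds only a purifying system $R$ of $\rho_A$ and receiver $i$ holds only
$B_i$.

It is convenient to have a form that does not mention $R$. Consider the division of
all parties and Eve into $\mathcal{T}$ and its complement, and let $Z$ denote the
channel outputs on the side that does not contain Alice. If $0\notin\mathcal{T}$,
then $Z$ consists of the $B_i$ with $i\in\mathcal{T}$. Otherwise it consists of the
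$B_i$ with $i\notin\mathcal{T}$ and the channel environment. By purity,
\begin{equation}
M_{\mathcal{T}}(\mathcal{N},\rho)=\sum_{i=1}^rH(B_i)+H(A)-H(Z).\label{eq:MN}
\end{equation}

\begin{lemma}[Monotonicity]
\label{lem:mono}
Suppose that one party applies an instrument to $\psi$, leading to pure states
$\psi^y$. Then $\mathbb{E}\,M_{\mathcal{T}}(\psi^y)\leq M_{\mathcal{T}}(\psi)$, and
$\mathbb{E}\,H(W_i)_{\psi^y}\leq H(W_i)_\psi$ for every $i$.
\end{lemma}

\begin{proof}
Let party $l$ act. For a set $S$ of parties, put
$\chi(S)\equiv H(W_S)_\psi-\mathbb{E}\,H(W_S)_{\psi^y}$. By purity, these entropies can
be evaluated either on $W_S$ or on all remaining systems, including $E$. One of these
two sides does not contain $W_l$, and its average state is unchanged by the
instrument. Thus $\chi(S)$ is the Holevo quantity \eqref{eq:holevo} of that side. For
$S=\{l\}$, that side consists of all systems other than $W_l$. It follows that
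$0\leq\chi(S)\leq\chi(\{l\})$ for every $S$. The decrease of $M_{\mathcal{T}}$ is then
$\sum_i\chi(\{i\})-\chi(\mathcal{T})\geq\chi(\{l\})-\chi(\mathcal{T})\geq0$.
\end{proof}

\begin{lemma}[Increase per Channel Use]
\label{lem:use}
Let $W_0=A'A$, and let $\psi'$ result from sending $A$ through an isometric extension
of $\mathcal{N}$. If $H(A)$ and all $H(B_i)$ are finite, then
$M_{\mathcal{T}}(\psi')\leq M_{\mathcal{T}}(\psi)+M_{\mathcal{T}}(\mathcal{N},\psi_A)$.
\end{lemma}

\begin{proof}
Let $Z'$ denote the systems held, before the channel use, by the side that receives
$Z$. By purity, $H(W_{\mathcal{T}})$ equals $H(Z')$ before the use and $H(ZZ')$ after
it. All entropies below are finite by purity and subadditivity. We find that
\begin{align}
M_{\mathcal{T}}(\psi')-M_{\mathcal{T}}(\psi)
&=H(A')-H(A'A)+\sum_{i=1}^r\big[H(W_iB_i)-H(W_i)\big]-H(ZZ')+H(Z')\\
&\leq\sum_{i=1}^rH(B_i)+H(AZ')-H(ZZ')\\
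&=\sum_{i=1}^rH(B_i)+H(A)-H(Z)-\big[I(A;Z')-I(Z;Z')\big].
\end{align}
The inequality uses subadditivity for each receiver and weak monotonicity in the form
$H(A')+H(Z')\leq H(A'A)+H(AZ')$. The last bracket is non-negative by data processing,
because $Z$ is the output of a channel acting on $A$. Comparing with \eqref{eq:MN}
finishes the proof.
\end{proof}

\begin{theorem}
\label{thm:converse}
Suppose that $H(A)$ and all $H(B_i)$ are finite for every input with
$\Tr\{G\rho\}\leq P$, as is the case under the Gibbs and finite output-entropy
conditions of \cite{DSW18}. Then, for every set $\mathcal{T}$ of parties, every
achievable rate tuple satisfies
\begin{equation}
\sum_S(|S|-1)\big(R_S^E+R_S^K\big)+\sum_{S\subseteq\mathcal{T}}R_S^E
\leq\sup_{\rho:\Tr\{G\rho\}\leq P}M_{\mathcal{T}}(\mathcal{N},\rho).
\label{eq:converse}
\end{equation}
\end{theorem}

\begin{proof}
Consider a protocol with $n$ uses and error $\varepsilon$. Its average input
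$\bar\rho$ obeys the energy constraint. By concavity, the entropies of $A$ and $B_i$
at each use, conditioned on the transcript, have finite expectations. A channel use
raises the entropy of a laboratory by at most $H(A)$ or $H(B_i)$, and an instrument
does not raise it on average. Hence all $H(W_i)$ have finite expectations throughout
the protocol.

Initially $M_{\mathcal{T}}=0$. By Lemmas~\ref{lem:mono} and \ref{lem:use}, its final
expected value is at most $n$ times the average of $M_{\mathcal{T}}(\mathcal{N},\rho)$
over uses and transcripts. The function \eqref{eq:MN} is concave in $\rho$. Indeed,
each $H(B_i)$ is concave, and concavity of $H(A)-H(Z)$ is the monotonicity of
\eqref{eq:holevo} under the channel from $A$ to $Z$. The final pure states $\psi^y$
therefore satisfy
\begin{equation}
\mathbb{E}\,M_{\mathcal{T}}(\psi^y)\leq n\,M_{\mathcal{T}}(\mathcal{N},\bar\rho).
\label{eq:amortized}
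\end{equation}

We now bound the left side from below. For a state $\xi$ of the target registers,
define
\begin{equation}
\Gamma(\xi)\equiv\sum_{i\notin\mathcal{T}}I(X_i;K_{\neq i})
+\sum_{i\in\mathcal{T}}H(K_i)-H(K_{\mathcal{T}}),
\end{equation}
where $X_i$ is the outcome of measuring $K_i$ in the standard basis and $K_{\neq i}$
collects the other target registers. In the state $\psi^y$, each $I(X_i;K_{\neq i})$
is at most the entropy of all systems other than $W_i$, which is $H(W_i)$. The
quantity $\sum_{i\in\mathcal{T}}H(W_i)-H(W_{\mathcal{T}})$ is the relative entropy between
a state and the product of its marginals, so it does not increase when each $W_i$ is
reduced to $K_i$. Thus $M_{\mathcal{T}}(\psi^y)\geq\Gamma(\omega_K^y)$.

The function $\Gamma$ is additive over the tensor factors of $\Psi$. A factor of size
$d$ on the group $S$ contributes $|S\setminus\mathcal{T}|\log d$ to the first sum. To
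the remaining terms it contributes $|S|\log d$ if it is a GHZ state with
$S\subseteq\mathcal{T}$, and $\max\{|S\cap\mathcal{T}|-1,0\}\log d$ otherwise. Hence
\begin{equation}
\Gamma(\Psi)\geq\sum_S(|S|-1)\log\big(d_S^Ed_S^K\big)+\sum_{S\subseteq\mathcal{T}}\log d_S^E .
\end{equation}

Finally, \eqref{eq:criterion} implies that
$\mathbb{E}\,\frac12\Vert\omega_K^y-\Psi\Vert_1\leq2\varepsilon$. The function $\Gamma$ is
a signed sum of at most $3r+4$ entropies of systems of dimension at most $\dim K$. By
the Fannes--Audenaert inequality,
\begin{equation}
\mathbb{E}\,\Gamma(\omega_K^y)\geq\Gamma(\Psi)-(3r+4)\big(2\varepsilon\log\dim K+1\big).
\end{equation}
We combine this with \eqref{eq:amortized}, divide by $n$, and use
$\log\dim K=O(n)$ and $\varepsilon\to0$ to obtain \eqref{eq:converse}.
\end{proof}

\begin{remark}
For two receivers $B$ and $C$, the choice $\mathcal{T}=\{B,C\}$ adds the following
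inequality to the four given in \cite{DSW18}:
\begin{equation}
R_{AB}^E+R_{AB}^K+R_{AC}^E+R_{AC}^K+R_{BC}^K+2\big(R_{BC}^E+R_{ABC}^E+R_{ABC}^K\big)
\leq\sup_{\rho:\Tr\{G\rho\}\leq P}\big[H(A)+I(B;C)\big].
\end{equation}
It does not replace them, since its right side need not vanish for an
entanglement-breaking channel.
\end{remark}

\section{Upper Bounds for Thermal Broadcast Channels}
\label{s:thermalconverse}

We first remove the loss, along with any noise that is brighter than $N_*$.

\begin{lemma}
\label{lem:sim}
Every rate tuple achievable for the channel in Definition~\ref{def:channel} is
achievable for the channel with the same $U$, with $\tau=1$, with thermal photon
numbers $\widetilde N_j$, and with budget $N_*$.
\end{lemma}

\begin{proof}
We simulate each use of the first channel by one use of the second. If $N_*=\tau N$,
then Alice applies the loss in her own laboratory.

If $N_*=\tau/(1-\tau)$, then we use teleportation with a tuned gain \cite{LMGA17}.
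Alice sends one mode of the state $\sqrt{1-\tau}\sum_l\tau^{l/2}|l\rangle|l\rangle$,
which has photon number $N_*$. She performs a continuous-variable Bell measurement on
the other mode and the intended input, and she announces the outcome $z$. Receiver $i$
applies $D(u_i\sqrt\tau z)$. By covariance, the Kraus operator from the intended
input to port $0$ is $\sqrt{(1-\tau)/\pi}\,D(\sqrt\tau z)\tau^{\hat n/2}D(-z)$. It acts
on coherent states as
\begin{equation}
|\alpha\rangle\mapsto\sqrt{(1-\tau)/\pi}\;
\langle\sqrt{1-\tau}\,z|\sqrt{1-\tau}\,\alpha\rangle\;|\sqrt\tau\,\alpha\rangle .
\end{equation}
These are Kraus operators of the pure-loss channel.

In either case, Alice then announces independent centered complex Gaussian variables
$\beta_j$ of variances $N_j-\widetilde N_j$, and receiver $i$ applies
$D(\sum_jU_{ij}\beta_j)$. This restores the thermal photon numbers $N_j$. Everything
that Eve learns in the simulation belongs to an extension of the simulated channel,
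so it can be produced from the environment of that channel. Hence
\eqref{eq:criterion} continues to hold.
\end{proof}

\begin{proposition}
\label{prop:upper}
For every thermal broadcast channel,
\begin{equation}
P_{\rm conf}\leq g(N_*)-\frac1r\sum_{j=1}^{r-1}g(\widetilde N_j)\leq C_*+\log e .
\label{eq:upper}
\end{equation}
If $\eta_{\min}>0$ and $|S|=r$, then also $Q_S\leq C_*+\log e-\frac1r\log\eta_{\min}$.
\end{proposition}

\begin{proof}
We apply Theorem~\ref{thm:converse} to the lossless channel of Lemma~\ref{lem:sim}.
Each output has photon number at most
$\eta_iN_*+\sum_{j\geq1}|U_{ij}|^2\widetilde N_j\leq N_*$, so that $H(B_i)\leq g(N_*)$.
The environment has entropy $H(E)=\sum_jg(\widetilde N_j)$.

Let $\mathcal{T}$ be the set of all receivers. Since the interferometer is unitary,
$H(Z)=H(A)+H(E)$, and \eqref{eq:MN} is at most $rg(N_*)-H(E)$. In
\eqref{eq:converse}, the coefficient of the conference key rate is $r$, and so is that
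of the GHZ rate for $S=\mathcal{T}$. Together with \eqref{eq:g}, this proves
\eqref{eq:upper} and the claim for this $S$.

Now let $S=\mathcal{T}$ consist of all parties except receiver $i$, so that $Z=B_iE$.
The inequality \eqref{eq:epi} gives $H(Z)\geq H(A)+H(E)+\log\eta_i$. Thus
$rQ_S\leq rg(N_*)-H(E)-\log\eta_i$, which proves the remaining claim.
\end{proof}

\section{A Lattice Protocol for Distributing GHZ States}
\label{s:protocol}

Let $\mathbb{G}=\mathbb{Z}+\mathrm{i}\mathbb{Z}$ denote the Gaussian integers. For
$s=(s_0,\ldots,s_{r-1})$ with $s_0=1$ and $s_j\geq1$, define
\begin{equation}
\lambda(s)^2\equiv\min_{\nu\in\mathbb{G}^r\setminus\{0\}}
\sum_{j=0}^{r-1}\frac{|\ell_j(\nu)|^2}{s_j},\qquad
\ell_j(\nu)\equiv\sum_{i=1}^r\overline{U_{ij}}\,u_i\nu_i .
\label{eq:lambda}
\end{equation}
The aim of this section is to prove the following bound.

\begin{proposition}
\label{prop:lower}
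Suppose that $\eta_{\min}>0$, and let $\lambda=\lambda(s)$ with $s_j=1+\widetilde N_j$.
Then
\begin{equation}
Q\geq\log\big(N_*\lambda^2\big)-\log\big(512\,r(r+1)^2\big).
\end{equation}
\end{proposition}

Since $\eta_{\min}>0$, we have $\lambda>0$. We choose the lattice spacing and the set of
labels as
\begin{equation}
a\equiv\frac{4\sqrt r}{\lambda},\qquad
m\equiv\Big\lfloor\frac{\sqrt{N_*/2}}{a}\Big\rfloor+1,\qquad
\mathcal{A}\equiv\{0,\ldots,m-1\}+\mathrm{i}\{0,\ldots,m-1\}.
\end{equation}
These choices ensure that
\begin{equation}
|ax|^2\leq2a^2(m-1)^2\leq N_*\quad\text{for }x\in\mathcal{A},\qquad
|\mathcal{A}|=m^2\geq\frac{N_*\lambda^2}{32r}.\label{eq:sizes}
\end{equation}

\subsection{Identifying the Noise from Its Residues}

We begin with a classical estimate. If the signal is the vacuum, then heterodyne
detection of all outputs gives a vector $z\in\mathbb{C}^r$ with density
\begin{equation}
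\varphi(z)\propto\exp(-z^\dagger\Sigma^{-1}z),\qquad
\Sigma\equiv U\operatorname{diag}(1+N_j)\,U^\dagger .
\end{equation}
Write $z_i=au_i(\mu_i+t_i)$, with offset $\mu_i\in\mathbb{G}$ and residue
$t_i\in[0,1)+\mathrm{i}[0,1)$. Let $x$ be uniform on $\mathcal{A}$ and independent of
$z$. Define the bins $b_i\equiv\lfloor(x+\mu_i)/m\rfloor$, where the floor acts on the
real and imaginary parts separately. The bins serve to locate noise that is brighter
than the signal.

\begin{lemma}
\label{lem:unwrap}
The offsets $\mu=(\mu_i)_i$ satisfy $H(\mu|t,b)<2$.
\end{lemma}

\begin{proof}
For $\nu\in\mathbb{G}^r$, put $v(\nu)\equiv(au_i\nu_i)_i$. Let $\mathcal{D}$ be the set of
nonzero $\nu$ whose real coordinates are at most $2(m-1)$ in absolute value. Two
distinct offsets that are compatible with the same bins differ by an element of
$\mathcal{D}$. Given $t$ and $b$, assign to each compatible offset a probability
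proportional to the value of $\varphi$ at the corresponding point. A conditional
entropy is at most the cross entropy with any such assignment, and so
\begin{align}
H(\mu|t,b)
&\leq\mathbb{E}\log\Big[1+\sum_{\nu\in\mathcal{D}}\frac{\varphi(z+v(\nu))}{\varphi(z)}\Big]
\leq2\log\Big[1+\sum_{\nu\in\mathcal{D}}\mathbb{E}\sqrt{\frac{\varphi(z+v(\nu))}{\varphi(z)}}\,\Big]
\notag\\
&=2\log\Big[1+\sum_{\nu\in\mathcal{D}}e^{-v(\nu)^\dagger\Sigma^{-1}v(\nu)/4}\Big].
\label{eq:bhat}
\end{align}
Here we used $1+\sum c_\nu\leq(1+\sum\sqrt{c_\nu})^2$, Jensen's inequality, and a
Gaussian integral.

Define the norm $|v|_*^2\equiv\sum_j|(U^\dagger v)_j|^2/(1+\widetilde N_j)$. For
$\nu\in\mathcal{D}$, \eqref{eq:sizes} gives
$\Vert v(\nu)\Vert^2\leq8a^2(m-1)^2\leq4N_*$. Since
$(1+N_j)^{-1}\geq(1+\widetilde N_j)^{-1}-(1+N_*)^{-1}$, it follows that
\begin{equation}
v(\nu)^\dagger\Sigma^{-1}v(\nu)\geq|v(\nu)|_*^2-4 .
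\end{equation}
By \eqref{eq:lambda}, the points $v(\nu)$ are at mutual distance at least
$a\lambda=4\sqrt r$ in this norm. Comparing volumes in real dimension $2r$ shows that
at most $(2l+3)^{2r}$ of them satisfy $|v|_*<4\sqrt r(l+1)$. The sum in \eqref{eq:bhat}
is therefore at most
\begin{equation}
e\sum_{l\geq1}\big[(2l+3)^2e^{-4l^2}\big]^r
\leq e\Big[\sum_{l\geq1}(2l+3)^2e^{-4l^2}\Big]^r\leq e\,2^{-r}<1,
\end{equation}
because $r\geq2$. This proves the lemma.
\end{proof}

Given $b$, the offset $\mu$ ranges over a finite set of bounded size. Let $\bar t_i$ be
the cell containing $t_i$ in a dyadic partition of the unit square. By martingale
convergence, we can fix a finite partition for which
\begin{equation}
H(\mu|\bar t,b)\leq2.\label{eq:discrete}
\end{equation}

\subsection{The Protocol}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Fix $\delta>0$. The protocol has four steps.

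\emph{Step 1: Transmission.} For each channel use, Alice prepares
$m^{-1}\sum_{x\in\mathcal{A}}|x\rangle_R|ax/\sqrt\tau\rangle_A$, where the second factor
is a coherent state. By \eqref{eq:sizes}, its photon number is at most
$N_*/\tau\leq N$. Let $|\vartheta\rangle_{BE}$ be the purified output of the
interferometer for a vacuum signal, and let $L$ denote the lost light. The state after
the channel is
\begin{equation}
\frac1m\sum_{x\in\mathcal{A}}|x\rangle_R\,|\gamma x\rangle_L
\bigotimes_{i=1}^rD(au_ix)\,|\vartheta\rangle_{BE},\qquad
\gamma\equiv a\sqrt{(1-\tau)/\tau}.\label{eq:afterchannel}
\end{equation}
Each coherent state $|\gamma x\rangle_L$ has photon number at most $N_*(1-\tau)/\tau\leq1$.

\emph{Step 2: Coherent heterodyne detection.} Receiver $i$ maps its mode to a label
register $\ell^2(\mathbb{G})$ and a residue register $T_i=L^2([0,1)^2)$ by
\begin{equation}
(V_i\psi)(\xi,t_i)\equiv\frac{a|u_i|}{\sqrt\pi}\,
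\langle0|D(au_it_i)^\dagger D(au_i\xi)^\dagger|\psi\rangle .
\end{equation}
This map is an isometry, because coherent states resolve the identity. Write
$\bigotimes_iV_i|\vartheta\rangle=\sum_\mu|\mu\rangle|e_\mu\rangle_{TE}$. The Weyl relations
give
\begin{equation}
D\big(au_i(x+\mu_i)\big)^\dagger D(au_ix)
=e^{-\mathrm{i}a^2\eta_i\operatorname{Im}(\mu_i\bar x)}D(au_i\mu_i)^\dagger .
\end{equation}
With $\phi(x,\mu)\equiv-a^2\sum_i\eta_i\operatorname{Im}(\mu_i\bar x)$, the state
\eqref{eq:afterchannel} thus becomes
\begin{equation}
\frac1m\sum_{x,\mu}e^{\mathrm{i}\phi(x,\mu)}\,|x\rangle_R\,
|x+\mu_1\rangle\cdots|x+\mu_r\rangle\,|\gamma x\rangle_L\,|e_\mu\rangle_{TE}.
\label{eq:afterV}
\end{equation}
The important point is that $|e_\mu\rangle$ does not depend on $x$. Measuring $R$, the
labels, and the residues would produce exactly the random variables $(x,\mu,t)$ of
Lemma~\ref{lem:unwrap}. In the next step the parties measure only functions of these
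registers, so that all probabilities can be computed classically.

\emph{Step 3: Finding the offsets.} Take $n$ copies of \eqref{eq:afterV}, and let
$x$, $\mu_i$, $\bar t$, and $b$ now denote sequences of length $n$. The receivers measure
and announce $\bar t$ and $b$. By \eqref{eq:discrete} and the law of large numbers,
these data determine a list of at most $2^{n(2+\delta)}$ compatible offsets, which
contains $\mu$ with probability tending to one.

Choose a prime $p>2(m-1)$, set $q=\lceil n(2+2\delta)/\log p\rceil$, and let
$h:\mathbb{G}^n\cong\mathbb{Z}^{2n}\to\mathbb{F}_p^{\,q}$ be a uniformly random additive
map. As in multipartite hashing \cite{MS00}, each party measures and announces the
value of $h$ on its label register. This reveals
\begin{equation}
h(\mu_i)=h(x+\mu_i)-h(x)\qquad\text{for all }i.
\end{equation}
A wrong offset in the list differs from $\mu$ by a vector that is nonzero modulo $p$, so
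it matches these values with probability at most $p^{-q}$. We can therefore fix $h$ so
that the announcements determine an estimate $\hat\mu$ with
$\Pr\{\hat\mu\neq\mu\}\to0$.

Let $\mathcal{C}\subseteq\mathcal{A}^n$ be the set of all $x$ that are consistent with
$b$ and $h(x)$ when the offset is $\hat\mu$. We claim that it is usually large. Given
$\mu$, the sequence $x$ is uniform. In each of its $2n$ real coordinates, each
receiver's bin changes at most once as the coordinate runs from $0$ to $m-1$. Hence,
given $\mu$, the pair $(b,h(x))$ takes at most $(r+1)^{2n}p^q$ values. With probability
tending to one, we thus have
\begin{equation}
|\mathcal{C}|\geq c_n\equiv\frac{m^{2n}\,2^{-n\delta}}{(r+1)^{2n}p^q}.
\end{equation}

Conditioned on the announcements, the component of the state with $\mu=\hat\mu$ is
proportional to
\begin{equation}
\sum_{x\in\mathcal{C}}e^{\mathrm{i}\phi(x,\hat\mu)}|x\rangle_R\,
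|x+\hat\mu_1\rangle\cdots|x+\hat\mu_r\rangle\,|\gamma x\rangle_L ,
\end{equation}
tensored with a vector of $TE$. Here $\phi$ is summed over the $n$ uses. The other
components are orthogonal to this one, and their average weight is
$\Pr\{\hat\mu\neq\mu\}$. Receiver $i$ now subtracts $\hat\mu_i$, and Alice cancels the
phase. Up to a vanishing error, the state is then
\begin{equation}
|\mathcal{C}|^{-1/2}\sum_{x\in\mathcal{C}}|x\rangle^{\otimes(r+1)}|\gamma x\rangle_L .
\end{equation}
For $\tau=1$, this is already a GHZ state.

\emph{Step 4: Decoupling the lost light.} We apply privacy amplification coherently, as
in \cite{DW05}. The total photon number of $|\gamma x\rangle_L$ is Poisson distributed
with mean at most $n$. Up to an error that vanishes uniformly in $x$, this state lies in
the subspace with at most $n(1+\delta)$ photons, whose dimension is at most
$2^{n(2+\delta)}$. Set $d=\lfloor c_n2^{-n(2+2\delta)}\rfloor$. We may assume that
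$d\geq1$, since otherwise the rate claimed below is not positive. By \eqref{eq:pa}, there
is a function $f:\mathcal{C}\to\{1,\ldots,d\}$ such that $f(x)$ is asymptotically uniform
and independent of $L$.

Every party computes $f(x)$ into a new register. The receivers measure their copies of
$x$ in a Fourier basis of $\mathcal{C}$, and Alice cancels the resulting phases. The state
now has the form $\sum_{s=1}^d|s\rangle^{\otimes(r+1)}|\zeta_s\rangle_{RL}$, where
$\sum_s|s\rangle\langle s|\otimes\Tr_R|\zeta_s\rangle\langle\zeta_s|=\rho_{f(X)L}$. By
Uhlmann's theorem, Alice can apply a unitary to $R$, controlled on $s$, after which the
fidelity with a GHZ state of size $d$ is at least the fidelity between $\rho_{f(X)L}$ and
$(I/d)\otimes\rho_L$. This tends to one, and \eqref{eq:criterion} follows because the
target is pure.

The rate $\frac1n\log d$ tends to $\log m^2-2\log(r+1)-4-5\delta$. Applying
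\eqref{eq:sizes} and letting $\delta\to0$ concludes the proof.
\end{proof}

\section{Leading-Order Capacities of Almost Every Thermal Broadcast Channel}
\label{s:main}

\subsection{A Diophantine Estimate}

By a volume count, one expects $\lambda(s)^2$ to be of order $\Delta^{-1/r}$, where
$\Delta\equiv\prod_js_j$. This is the order at which Propositions~\ref{prop:upper} and
\ref{prop:lower} meet. The next lemma, which is of Khintchine--Groshev type, confirms the
expectation up to logarithms. We give a direct proof because the coefficients of the
forms $\ell_j$ are not independent.

\begin{lemma}
\label{lem:dioph}
For Haar-almost every $U$, there is a constant $c>0$ such that
$\lambda(s)^2\geq c\,\Delta^{-1/r}(\log2\Delta)^{-4}$ for all $s$.
\end{lemma}

\begin{proof}
In this proof, $|\cdot|$ denotes the largest absolute value of a real coordinate when it
is applied to a vector. Note that $\ell_0(\nu)=\eta\cdot\nu$, where $\eta=(\eta_i)_i$ is
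uniformly distributed on the probability simplex.

\emph{The first column.} For nonzero $w\in\mathbb{Z}^r$ and $\epsilon\leq1/2$, the
probability that $|\eta\cdot w|\leq\epsilon$ is at most $C_r\epsilon/|w|$. Indeed, if two
coordinates of $w$ differ by at least $|w|/2$, then this follows by integrating first
along the corresponding edge direction of the simplex. Otherwise all coordinates have the
same sign, and $|\eta\cdot w|>1/2$. Since $\sum_{w\neq0}|w|^{-r}(\log2|w|)^{-2}$
converges, the Borel--Cantelli lemma shows that, for almost every $\eta$, there is a
constant $c_\eta>0$ with
\begin{equation}
|\eta\cdot w|\geq c_\eta\,|w|^{1-r}(\log2|w|)^{-2}\qquad\text{for all }w\neq0.
\label{eq:firstcolumn}
\end{equation}
Fix a first column $u$ with this property. From here on, $C$ denotes constants that depend
only on $r$ and $\eta$.

For $R\geq1$, \eqref{eq:firstcolumn} bounds from below the spacing of the numbers
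$\eta\cdot w$ with $|w|\leq R$. At most $1+y$ of them lie in $[-\epsilon,\epsilon]$, where
$y\equiv C\epsilon R^{r-1}(\log2R)^2$. Treating real and imaginary parts separately, we
obtain
\begin{equation}
\#\{\nu\in\mathbb{G}^r\setminus\{0\}:|\nu|\leq R,\ |\ell_0(\nu)|\leq\epsilon\}\leq2y+y^2.
\label{eq:count}
\end{equation}

\emph{The other columns.} These form a uniformly random orthonormal basis of $u^\perp$. Fix
$s$, and assume by symmetry that $s_{r-1}$ is its largest entry. Let
$\epsilon^2=\delta\Delta^{-1/r}$ with $0<\delta\leq\eta_{\min}/2$. Call a nonzero $\nu$
short if $\sum_j|\ell_j(\nu)|^2/s_j\leq\epsilon^2$. Unitarity gives
\begin{equation}
\sum_{j=0}^{r-1}|\ell_j(\nu)|^2=\sum_i\eta_i|\nu_i|^2\geq\eta_{\min}|\nu|^2,
\end{equation}
so that a short vector satisfies
$|\nu|\leq R_0\equiv\epsilon\sqrt{s_{r-1}/\eta_{\min}}\leq\sqrt\Delta$.

Suppose that $R/2<|\nu|\leq R$ and $|\ell_0(\nu)|\leq\epsilon$. Then
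$(\ell_1(\nu),\ldots,\ell_{r-1}(\nu))$ is uniformly distributed on a sphere of squared
radius at least $\eta_{\min}R^2/8$. Its normalized squared moduli are therefore uniform on
a simplex. For $\nu$ to be short, we need $|\ell_j(\nu)|^2\leq\epsilon^2s_j$ for
$1\leq j\leq r-2$. This has probability at most
\begin{equation}
\min\{1,C\theta^2\},\qquad
\theta\equiv\prod_{j=1}^{r-2}\frac{\epsilon\sqrt{s_j}}{R}
=\Big(\frac\epsilon R\Big)^{r-2}\sqrt{\frac{\Delta}{s_{r-1}}},
\end{equation}
which is bounded both by $C\theta$ and by $C\theta^2$. By \eqref{eq:count}, the probability
that this shell contains a short vector is at most
\begin{equation}
\min\{1,C(y\theta+y^2\theta^2)\}\leq Cy\theta
\leq C\epsilon^{r-1}R\sqrt{\Delta/s_{r-1}}\,(\log2R)^2 .
\end{equation}
Summing over $R=1,2,4,\ldots$ with $R<2R_0$ yields
\begin{equation}
\Pr\big\{\lambda(s)^2\leq\delta\Delta^{-1/r}\big\}\leq C\delta^{r/2}(\log2\Delta)^2 .
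\label{eq:tail}
\end{equation}

\emph{Uniformity in $s$.} First let every $s_j$ be a power of two, and take
$\delta=\delta_0(\log2\Delta)^{-4}$. At most $(l+1)^{r-2}$ such vectors $s$ have
$\Delta=2^l$. By \eqref{eq:tail}, the probability that
$\lambda(s)^2\leq\delta\Delta^{-1/r}$ for any of them is at most
$C\delta_0^{r/2}\sum_{l\geq0}(l+1)^{-r}$. This tends to zero with $\delta_0$, which proves
the lemma for these $s$. For general $s$, we round each $s_j$ up to a power of two. This
does not increase $\lambda(s)$, and it multiplies $\Delta$ by at most $2^{r-1}$.
\end{proof}

\subsection{The Capacity Theorem}

\begin{theorem}
\label{thm:main}
Let $r\geq2$. For Haar-almost every $r\times r$ unitary $U$, there is a constant $c_U$ with
the following property. For all $\tau$, $N$, and $N_1,\ldots,N_{r-1}$, the channel in
Definition~\ref{def:channel} satisfies
\begin{equation}
C_*-4\log\log(4+N_*)-c_U\leq Q\leq P_{\rm conf}\leq C_*+\log e ,
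\end{equation}
where $N_*$ and $C_*$ are defined in \eqref{eq:Cstar}. For every group $S$ of $r$ parties,
the same lower bound holds for $Q_S$, and $Q_S\leq C_*+c_U$.
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}. By \eqref{eq:order}, it remains
to bound $Q$ from below. If $N_*<1$, then $C_*<1$ and there is nothing to prove. Otherwise
$\log N_*\geq\log(1+N_*)-1$. We apply Proposition~\ref{prop:lower} and
Lemma~\ref{lem:dioph} with $\Delta=\prod_j(1+\widetilde N_j)$, and we use
$\log2\Delta\leq r\log(4+N_*)$.
\end{proof}

For two receivers, the interferometer is a beamsplitter with $\eta_1=\eta$ and
$\eta_2=1-\eta$. Theorem~\ref{thm:main} then covers the conference key rate and all four
entanglement rates of \cite{DSW18}, each taken by itself. For suitable $\eta$, the error
term is bounded.

\begin{corollary}
\label{cor:bs}
Let $r=2$, and suppose that $|q\eta-l|\geq\beta/q$ for some $\beta>0$ and all integers
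$q\geq1$ and $l$. Then $Q$, $P_{\rm conf}$, and the three pairwise entanglement capacities
all differ from
\begin{equation}
\log(1+N_*)-\tfrac12\log\big(1+\min\{N_1,N_*\}\big)
\end{equation}
by at most a constant that depends only on $\eta$. This applies to every quadratic
irrational in $(0,1)$, such as $\eta=(\sqrt5-1)/2$.
\end{corollary}

\begin{proof}
By unitarity, the form in \eqref{eq:lambda} is
$|\eta\nu_1+(1-\eta)\nu_2|^2+\eta(1-\eta)|\nu_1-\nu_2|^2/s_1$. It splits into real and
imaginary parts, so we may take $\nu\in\mathbb{Z}^2$. Put $q=\nu_1-\nu_2$. If $q=0$, then
the form is at least one. Otherwise the arithmetic-geometric mean inequality gives
\begin{equation}
(q\eta+\nu_2)^2+\frac{\eta(1-\eta)q^2}{s_1}\geq2\beta\sqrt{\frac{\eta(1-\eta)}{s_1}} .
\end{equation}
Hence $\lambda^2\geq c/\sqrt{s_1}$ for a constant $c>0$, and we conclude as in
Theorem~\ref{thm:main}. The last statement is Liouville's theorem.
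\end{proof}

\subsection{Comparison with Cut-Set and Squashed Entanglement Bounds}

We now show that no cut-set argument, and no choice of squashing channel in the bounds of
\cite{STW16,DSW18}, could replace Theorem~\ref{thm:converse} in the proof above.

\begin{proposition}
\label{prop:cuts}
Suppose that $\eta_{\min}>0$, and let Alice send one mode of a two-mode squeezed vacuum of
photon number $N_*/\tau$. Across every division of the $r+1$ parties into two nonempty
groups, the distillable entanglement and the squashed entanglement of the resulting state
are at least $g(N_*)+\log\eta_{\min}-4$.
\end{proposition}

\begin{proof}
Let $S$ be the group that does not contain Alice, and put $\eta=\sum_{i\in S}\eta_i$. This
group keeps only the mode $B$ given by $\eta^{-1/2}\sum_{i\in S}\bar u_i\hat b_i$. The other
receivers, if there are any, keep the analogous mode $C$. Since
$\sum_i\bar u_i\hat b_i=\hat a_0$, the modes $B$ and $C$ are the outputs of a beamsplitter of
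transmissivity $\eta$, whose inputs are $\hat a_0$ and an independent thermal mode. Let $E'$
purify the latter, so that $RBCE'L$ is pure. Then
\begin{equation}
H(RC)-H(RBC)=H(B|E'L)\geq H(B|E')-2H(L)\geq g(N_*)+\log\eta-4,
\end{equation}
by \eqref{eq:epi} and $H(L)\leq g(1)=2$. This coherent information is a lower bound on both
the distillable entanglement \cite{DW05,PLOB17} and the squashed entanglement
\cite{CW04,Sh16}.
\end{proof}

Take $\tau=1$ and $N_j\geq N$ for all $j\geq1$, and let $N\to\infty$. For almost every $U$,
Theorem~\ref{thm:main} gives
\begin{equation}
Q,\ P_{\rm conf}=\frac1r\log N+O(\log\log N).
\end{equation}
By Proposition~\ref{prop:cuts}, the two-way capacity across every cut is at least
$\log N-O(1)$. Thus no constant independent of $r$ bounds the ratio of the minimum cut to
the conference key capacity of a thermal broadcast channel.

For a partition of the parties into $l$ groups, the bound of \cite{STW16,DSW18} on the
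conference key rate is $2/l$ times the squashed entanglement of that partition. Squashed
entanglement does not increase when groups are merged \cite{STW16}, and $l\leq r+1$. By
Proposition~\ref{prop:cuts}, these bounds are at least $\frac{2}{r+1}\log N-O(1)$. For a
generic beamsplitter, the coefficients of $\log N$ are therefore at least $1$ for the
cut-set bound, at least $2/3$ for the squashed entanglement bound, and exactly $1/2$ for the
capacity.

\section{Conclusion}
\label{s:concl}

In this paper, we proved a single-letter upper bound on the energy-constrained LOCC-assisted
capacity region of a quantum broadcast channel. We then showed that, for almost every passive
interferometer with thermal inputs, a lattice protocol attains the resulting bound on the
conference key and GHZ capacities to within $O(\log\log N_*)$. For bright signals and low
loss, the entropy of the noise, capped at the signal level, is in effect divided among the
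$r$ receivers. Large GHZ rates thus survive in regimes where the channel to each individual
receiver is entanglement breaking.

Our formula is asymptotic. Its additive constants are large and have not been optimized, and
it says little about channels with substantial loss, for which $N_*$ is of order one. We have
also not determined the capacities on the exceptional set of interferometers, which includes
the balanced beamsplitter. For rational $\eta$ and $N_1\geq N_*$, the quantity $N_*\lambda^2$
stays bounded, and so Proposition~\ref{prop:lower} gives no growth. It would be interesting
to know whether the leading coefficient really drops at rational transmissivities, as the
degrees of freedom of classical interference channels do \cite{EO09}. Finally, the pairwise
secret-key capacities and the trade-offs among the different rates remain to be found, even
at leading order.

\end{document}
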